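# The depth of ℓ¹-constrained networks for shape reparametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Celledoni, Glöckner, Riseth and Schmeding align curves by composing residual layers, each the identity plus a sine polynomial. They keep the layers invertible by bounding the ℓ¹-norm of the weights. We determine how much depth this constraint costs when the width is unlimited. Every Lipschitz reparametrization can be approximated within δ by O(log²(1/δ)/log log(1/δ)) layers, and some C¹-diffeomorphisms arbitrarily close to the identity need this many. For α-Hölder derivatives, the worst-case depth is of order log(1/δ) if α < 1/2 and is bounded if α > 1/2. We also obtain the optimal depth for exact landmark matching and a depth bound for computing shape distances.

## 1 Introduction

To compare the shapes of two curves, one minimizes a distance over all reparametrizations of one of them. Celledoni, Glöckner, Riseth and Schmeding [8] search for the minimizer among compositions of the maps
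$$x\mapsto x+\sum_{n=1}^M w_n\frac{\sin(n\pi x)}{n\pi},\qquad x\in[0,1].$$
Their theory uses residuals with Lipschitz constant below one. Their algorithm enforces a stronger condition which is easier to test: it projects each weight vector onto the ball $\sum|w_n|\le 1-\varepsilon$ [8, Section 5.1].

This changes the approximation problem. Under the Lipschitz condition, one sufficiently wide layer approximates any diffeomorphism that is $C^1$-close to the identity, as Fejér means show. Under the $\ell^1$ condition, width alone is not enough. In this article, we ask how many layers are needed to make up for the projection.

We show that the worst-case depth for accuracy $\delta$ has the exact order
$$\frac{\log^2(1/\delta)}{\log\log(1/\delta)}.$$
Both bounds come from one mechanism. To treat many small intervals independently, a network has to contract them strongly, which takes about $\log(1/\delta)$ layers. One contraction serves only about $\log\log(1/\delta)$ of the $\log(1/\delta)$ dyadic scales on which the target can oscillate.

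### 1.1 Related work

Residual layers with Lipschitz constraints are a standard way to obtain invertible networks [5]. Bartlett, Evans and Long [4] factor smooth invertible maps into such layers, and [8] proves generation results for diffeomorphism groups of cubes. Neither work estimates the depth needed under a constraint on the coefficients. Density results for flows of finitely many vector fields are given in [1, 16], and rates in the number of parameters for smooth targets in [15].

The closest quantitative results are those of Li, Lin and Shen [13] and of Cheng, Li, Lin and Shen [9], where depth is idealized as the time needed by a flow of normalized vector fields. For ReLU fields on an interval, [9] identifies this time with the total variation of $\log\varphi'$. That theory concerns targets reachable in finite time. We study discrete layers, and the rate at which the depth diverges for rougher targets. To our knowledge, neither a polylogarithmic upper bound nor a superlogarithmic lower bound was known in this setting.

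The $\ell^1$-norm of the weights is the norm of the derivative of the residual in the Wiener algebra, a periodic version of Barron's norm [3]. This algebra is not preserved by nonlinear changes of variable [6], and compositions of Barron functions can be more expressive than single ones [12]. The exponent $1/2$ comes from Bernstein's theorem [11].

We borrow two devices. The first is Maurey's random sparsification [14]. The second is the magnification of a small perturbation by conjugation, which is familiar from distortion in transformation groups [7] and from quantum control [2].

### 1.2 Structure of the article

Section 2 defines the networks and states the results. Section 3 proves the lower bounds, and Section 4 constructs networks of optimal depth. Section 5 treats landmarks and shape distances. Section 6 discusses what remains open. The upper bound for Hölder derivatives is proved in Appendix A.

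## 2 Background and statement of the results

### 2.1 The optimization problem and the networks

Let $\Omega=[0,1]$. Two curves are represented by transforms $q_1,q_2\colon\Omega\to\mathbb R^d$, for example by $q=c'/\sqrt{|c'|}$ [17]. Their squared shape distance is the infimum of
$$E(\varphi)=\big\|q_1-\sqrt{\varphi'}\,(q_2\circ\varphi)\big\|_{L^2}^2$$
over the group $\mathrm{Diff}^+(\Omega)$ of smooth increasing diffeomorphisms.

Put $f_n(x)=\sin(n\pi x)/(n\pi)$. For $v=\sum_{n\ge1}w_nf_n$, write $\|v\|_{\mathcal A}=\sum|w_n|$. Fix $\rho\in(0,1)$.

A *layer* is a map $g=\mathrm{id}+v$ with $\|v\|_{\mathcal A}\le\rho$. It is a diffeomorphism of $\Omega$ with $1-\rho\le g'\le2$. A *network* of depth $L$ is a composition $\psi=g_L\circ\dots\circ g_1$ of layers $g_\ell=\mathrm{id}+v_\ell$. Its *total weight* is $T=\sum_\ell\|v_\ell\|_{\mathcal A}\le L$. We write $\psi_\ell=g_\ell\circ\dots\circ g_1$ and $\psi_0=\mathrm{id}$. For an increasing homeomorphism $\varphi$ of $\Omega$, define
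$$D(\varphi,\delta)=\min\{L:\ \|\psi-\varphi\|_\infty<\delta\text{ for some network $\psi$ of depth }L\}.$$

We allow infinite series in the layers. Truncating them preserves the constraint, and the truncated networks converge in $C^1$. Hence $D$ is the same for the finite-width networks of [8].

We write $\mathcal D_j$ for the family of dyadic intervals of length $2^{-j}$ in $\Omega$, and $[\,\cdot\,]_\alpha$ for the Hölder seminorm. Unless stated otherwise, constants depend only on $\rho$ and on fixed auxiliary functions.

### 2.2 Facts about the norm

**(N1)** If $v\in C^1(\Omega)$ vanishes at $0$ and $1$, its weights are $w_n=2\int_0^1v'(x)\cos(n\pi x)\,dx$. For $v\in C^2$, integration by parts, Parseval's identity and Cauchy–Schwarz give $\|v\|_{\mathcal A}\le\|v''\|_\infty$. Bernstein's theorem [11, Section I.6], applied to the even extension of $v'$, gives $\|v\|_{\mathcal A}\le C_\alpha[v']_\alpha$ for $\alpha>1/2$.

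**(N2)** Regard $v$ as an odd $2$-periodic function. For every positive integer $m$, the field $v(mx)/m=\sum w_nf_{mn}(x)$ has the same norm as $v$.

**(N3)** Let $g=\mathrm{id}+v$ be an increasing diffeomorphism of $\Omega$ or $\mathbb R$, and put $g_t=\mathrm{id}+tv$. Then $g$ is the composition of the $N$ maps
$$g_{(i+1)/N}\circ g_{i/N}^{-1}=\mathrm{id}+N^{-1}\,v\circ g_{i/N}^{-1},\qquad 0\le i<N.$$
By (N1), every increasing $C^{1,\alpha}$-diffeomorphism of $\Omega$ with $\alpha>1/2$ is therefore a network.

**(N4)** Let $\zeta\in C_c^2(\mathbb R)$. Uniformly in $0<a\le1$ and $x_0,\omega\in\mathbb R$,
$$\sum_{n\ge1}\Big|\int_{\mathbb R}\zeta\Big(\frac{x-x_0}{a}\Big)e^{i\omega x}\cos(n\pi x)\,dx\Big|\le C_\zeta .$$
Indeed, two integrations by parts bound the $n$th term by a constant times $a\sum_\pm(1+a|\omega\pm n\pi|)^{-2}$.

### 2.3 Main results

For $t\ge16$, put $\Lambda(t)=(\log t)^2/\log\log t$.

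**Theorem 2.1.** *There are constants $c,C>0$, depending only on $\rho$, with the following properties.*

*(a) Every increasing Lipschitz homeomorphism $\varphi$ of $\Omega$ satisfies $D(\varphi,\delta)\le C\Lambda(\mathrm{Lip}(\varphi)/\delta)$ for $0<\delta\le1/16$.*

*(b) For every $\theta\in(0,1/2]$ there is a $C^1$-diffeomorphism $\varphi$ with $\|\varphi'-1\|_\infty\le\theta$ such that $D(\varphi,\delta)\ge c\Lambda(1/\delta)$ for all sufficiently small $\delta$.*

**Theorem 2.2.** *Let $0<\alpha<1$. Every increasing $C^{1,\alpha}$-diffeomorphism $\varphi$ of $\Omega$ satisfies $D(\varphi,\delta)=O(\log(1/\delta))$ as $\delta\to0$. If $\alpha>1/2$, then $D(\varphi,\delta)$ is bounded. If $\alpha<1/2$, then some such $\varphi$ satisfies $D(\varphi,\delta)\ge c\log(1/\delta)$ for all sufficiently small $\delta$. The constants may depend on $\alpha$ and $\varphi$.*

The bounded case of Theorem 2.2 is just (N3).

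**Remark 2.3.** The target in Theorem 2.1(b) will be a uniform limit of smooth diffeomorphisms with $\|\varphi'-1\|_\infty\le\theta$. The supremum of $D(\varphi,\delta)$ over these smooth maps, which lie in the identity neighborhood used in [8], therefore also has order $\Lambda(1/\delta)$.

## 3 Lower bounds for the depth

Fix a smooth function $\beta$ supported in $(0,1)$ with $\beta=1$ on $[1/4,3/4]$. For $I\in\mathcal D_j$, put $\beta_I(x)=\beta(2^j(x-\min I))$. Given $0\le\alpha<1$ and $\theta\in(0,1/2]$, choose independent uniform signs $e_I$ and set
$$\varphi=\mathrm{id}+\sum_{j\ge1}a_j2^{-j}\sum_{I\in\mathcal D_j}e_I\beta_I,\qquad a_j=\frac{\theta\,2^{-\alpha j}}{2j^2\|\beta'\|_\infty}.\tag{3.1}$$
The series converges in $C^1$, and $\|\varphi'-1\|_\infty\le\theta$. For $\alpha>0$, its $j$th term has $C^{1,\alpha}$-norm $O(j^{-2})$, so $\varphi\in C^{1,\alpha}$. The approximation events considered below are open in the product topology on the signs, and hence measurable.

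We prove a bound which involves the total weight as well as the depth.

**Proposition 3.1.** *Let $\alpha=0$. There is $c=c(\rho)>0$ such that, almost surely, the following holds for all large integers $k$. Every network of depth $L\le2^{k/200}$ and total weight $T$ with $\|\psi-\varphi\|_\infty<2^{-k}$ satisfies*
$$T\log_2(L+k)\ge ck^2.$$

This implies Theorem 2.1(b), since either $L>k^2$ or $L\ge T\ge ck^2/\log_2(k^2+k)$.

### 3.1 Two properties of a single layer

The first lemma limits the distortion that a layer can create, summed over all scales. Let $Q_j(x)\in\mathcal D_j$ be the interval containing $x$, and let $\langle F\rangle_J$ denote the mean of a function $F$ over an interval $J$.

**Lemma 3.2.** *For every increasing homeomorphism $\psi$ of $\Omega$ and every field $v$,*
$$\int_0^1\sum_{j\ge0}\big|\langle v'\rangle_{\psi(Q_{j+1}(x))}-\langle v'\rangle_{\psi(Q_j(x))}\big|\,dx\le26\,\|v\|_{\mathcal A}.$$

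*Proof.* By the triangle inequality, we may assume $v'(y)=\cos\omega y$. Put $u_j(x)=\omega|\psi(Q_j(x))|$, which decreases in $j$. The $j$th summand is bounded by each of $u_j$, $\ 2/u_j+2/u_{j+1}$ and $2$. At most one index satisfies $u_{j+1}\le1<u_j$. The sum is therefore at most
$$2+4\sum_j\min(u_j,1/u_j).$$

The mean of $u_{j+1}$ over an interval of $\mathcal D_j$ is $u_j/2$. The function $G(u)=u/(1+u)$ is concave, so $\int G(u_{j+1})\le\int G(u_j/2)$. Moreover,
$$G(u)-G(u/2)=\frac{u}{(1+u)(2+u)}\ge\frac16\min(u,1/u).$$
Telescoping gives $\int\sum_j\min(u_j,1/u_j)\le6$. ∎

The second lemma is an instance of Maurey's method. We use Hoeffding's inequality [10]: the mean of $N$ independent variables with values in $[-1,1]$ exceeds its expectation by $t$ or more with probability at most $e^{-Nt^2/2}$.

**Lemma 3.3.** *Let $0<\eta<1$ and let $M\ge2$ be an integer. There is a finite set $\mathcal N(\eta,M)$ of fields with*
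$$\log|\mathcal N(\eta,M)|\le C\eta^{-2}\log^2(M/\eta)$$
*such that every $v$ with $\|v\|_{\mathcal A}\le1$ has a representative $u\in\mathcal N(\eta,M)$ satisfying*
$$|(v-u)(x)-(v-u)(y)|\le\eta|x-y|+1/M\qquad(x,y\in\Omega).$$

*Proof.* The terms with $n>M$ contribute at most $2/(\pi M)$. Let $\bar v$ be the sum of the other terms. Consider the random field which equals $\operatorname{sgn}(w_n)f_n$ with probability $|w_n|$ for $n\le M$, and $0$ otherwise. Let $u$ be the mean of $N$ independent copies.

At any given point, $|u'-\bar v'|>\eta/2$ has probability at most $2e^{-N\eta^2/8}$. Since $u'-\bar v'$ is $2\pi M$-Lipschitz, testing $O(M/\eta)$ points suffices to ensure $\|u'-\bar v'\|_\infty\le\eta$. This succeeds with positive probability for some $N=O(\eta^{-2}\log(M/\eta))$ independent of $v$. There are at most $(2M+1)^N$ possible fields $u$. ∎

### 3.2 Proof of Proposition 3.1

Fix a large $k$ and a depth $L\le2^{k/200}$. Put
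$$b=\lceil3\log_2(L+k)\rceil,\qquad\kappa=2^{-k/8}.$$
We consider integers $j\in[k/2,3k/4]$. For large $k$,
$$3b\le k/16,\qquad L\le2^{b-1},\qquad a_j>2^{1-b}.\tag{3.2}$$

Let $\psi$ be a network of depth $L$. Call $Q\in\mathcal D_{j+2b}$ *thick* if
$$|\psi_\ell(Q)|\ge\kappa|\psi_\ell(P)|\qquad\text{for }0\le\ell\le L,$$
where $P\in\mathcal D_{j-b}$ contains $Q$. Call the network *$j$-regular* if the intervals $Q$ that are not thick have total length at most $1/16$.

*Step 1: a network of small weight is $j$-regular for some $j$.* Suppose that $T\log_2(L+k)<ck^2$, so that $bT\le4ck^2$. Define
$$\Delta_i(x)=\sum_{\ell=1}^L\big|\langle v_\ell'\rangle_{\psi_{\ell-1}(Q_{i+1}(x))}-\langle v_\ell'\rangle_{\psi_{\ell-1}(Q_i(x))}\big|,\qquad V_j=\sum_{i=j-b}^{j+2b-1}\Delta_i.$$
By Lemma 3.2, $\int\sum_i\Delta_i\le26T$. There are at least $k/5$ admissible $j$, and each $\Delta_i$ occurs in at most $3b$ of the $V_j$. Hence some $j$ satisfies
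$$\int V_j\le390\,bT/k\le1560\,ck.$$

The layer $g_\ell$ multiplies the length of an interval $J$ by $1+\langle v_\ell'\rangle_J$, and $\log(1+t)$ is $(1-\rho)^{-1}$-Lipschitz on $[-\rho,\rho]$. For $x$ in the interior of $Q\subset P$ and all $\ell$, it follows that
$$\frac{|\psi_\ell(Q)|}{|\psi_\ell(P)|}\ge2^{-3b}\exp\Big(-\frac{V_j(x)}{1-\rho}\Big).$$
If $Q$ is not thick, (3.2) thus gives $V_j\ge(1-\rho)(\log2)k/16$ on $Q$. By Markov's inequality, the network is $j$-regular once $c$ is small enough in terms of $\rho$.

*Step 2: a short record of the network.* Fix $j$, and put
$$\eta=(1-\rho)\kappa/7,\qquad M=\lceil\eta^{-1}2^k(1-\rho)^{-L}\rceil .$$
The *record* of a network consists, for each $\ell$, of a chosen representative of $v_\ell$ in $\mathcal N(\eta,M)$ and of the integers $\lfloor M\psi_\ell(a)\rfloor$ for all endpoints $a$ of intervals in $\mathcal D_{j-b}$.

We have $\log(M/\eta)=O(L+k)$ and $(L+k)^3\le2^b\le2^{k/48}$. For large $k$, the logarithm of the number of records is therefore at most
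$$C(L+k)^32^{k/4}+C(L+k)^22^{j-b}\le2^j/16.\tag{3.3}$$

Let $\psi$ and $\tilde\psi$ have the same record, and let $a$ be an endpoint of $P\in\mathcal D_{j-b}$. Since $\tilde g_\ell$ is $2$-Lipschitz, $|g_\ell-\tilde g_\ell|\le3/M$ at the point $\psi_{\ell-1}(a)$. Also $1/M\le\eta|\psi_{\ell-1}(P)|$. By Lemma 3.3, on all of $\psi_{\ell-1}(P)$ we get
$$|g_\ell-\tilde g_\ell|\le2\eta|\psi_{\ell-1}(P)|+5/M\le7\eta|\psi_{\ell-1}(P)|\le\kappa|\psi_\ell(P)|.\tag{3.4}$$

*Step 3: monotonicity keeps the error from growing exponentially.* Suppose that $[x,y]\subset P$ contains $L$ intervals which are thick for $\psi$. We claim that
$$\tilde\psi(x)\le\psi(y)\qquad\text{and}\qquad\psi(x)\le\tilde\psi(y).\tag{3.5}$$
Let $z_0=x$, and let $z_1<\dots<z_L$ be the right endpoints of these intervals. If $\tilde\psi_{\ell-1}(x)\le\psi_{\ell-1}(z_{\ell-1})$, then monotonicity, (3.4) and thickness give
$$\tilde\psi_\ell(x)\le\tilde g_\ell(\psi_{\ell-1}(z_{\ell-1}))\le\psi_\ell(z_{\ell-1})+\kappa|\psi_\ell(P)|\le\psi_\ell(z_\ell).$$
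Induction proves the first inequality. The second follows in the same way, moving left from $y$.

*Step 4: a record determines most signs.* Condition on all signs $e_I$ with $I\notin\mathcal D_j$. Let $\varphi,\tilde\varphi$ be two of the remaining possible targets. Suppose that they are approximated within $2^{-k}$ by $j$-regular networks $\psi,\tilde\psi$ with the same record.

On the middle half of $I\in\mathcal D_j$, the difference $\tilde\varphi-\varphi$ is the constant $(\tilde e_I-e_I)a_j2^{-j}$. Suppose this half contains an interval $[x,y]\in\mathcal D_{j+b}$ with at least $L$ subintervals that are thick for $\psi$. Then (3.5) gives
$$|\tilde e_I-e_I|\,a_j2^{-j}\le\varphi(y)-\varphi(x)+2\cdot2^{-k}\le4\cdot2^{-j-b}.$$
By (3.2), this forces $\tilde e_I=e_I$.

If the middle half contains no such interval, then $L\le2^{b-1}$ shows that at least a quarter of $I$ is covered by intervals that are not thick. By regularity, this happens for at most $2^j/4$ intervals $I$.

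Thus all sign vectors associated with one record lie in a Hamming ball of radius $2^j/4$. By Hoeffding's inequality, such a ball has probability at most $\exp(-2^j/8)$. By (3.3), the probability that some $j$-regular network of depth $L$ approximates $\varphi$ within $2^{-k}$ is at most $\exp(-2^{k/2}/16)$.

These probabilities are summable over all admissible $j$, $L$ and $k$. The Borel–Cantelli lemma and Step 1 complete the proof. ∎

### 3.3 The lower bound in Theorem 2.2

Take (3.1) with $0<\alpha<1/2$, and fix $0<\gamma<1/2-\alpha$. Put
$$L=\lfloor\gamma j\rfloor,\qquad\delta_j=a_j2^{-j-1},\qquad\tau=2^{-L}\delta_j/5.$$
For each layer, record a representative in $\mathcal N(\tau^{1/3},\lceil1/\tau\rceil)$ and the integers $\lfloor v_\ell(a)/\tau\rfloor$ on a uniform grid with $\lceil\tau^{-2/3}\rceil$ cells.

Two fields with the same data differ by at most $5\tau$. Two networks of depth $L$ with the same data therefore differ by at most $5\tau2^L=\delta_j$. The logarithm of the number of possible data is
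$$O\big(L\tau^{-2/3}\log^2(1/\tau)\big)=j^{O(1)}\,2^{2(1+\alpha+\gamma)j/3}=o(2^j).$$

After conditioning on the signs outside $\mathcal D_j$, distinct targets are at distance at least $4\delta_j$. Each choice of data thus serves at most one of the $2^{2^j}$ targets. By Borel–Cantelli, almost surely $D(\varphi,\delta_j)>\lfloor\gamma j\rfloor$ for all large $j$. Monotonicity in $\delta$ gives the assertion. ∎

## 4 Construction of networks of optimal depth

The upper bound follows from an estimate for derivatives.

**Proposition 4.1.** *Let $k\ge2$, and let $f$ be a probability density on $\Omega$ which is constant on each interval of $\mathcal D_k$. There is a network $\psi$ of depth $O(k^2/\log k)$ with $\|\psi'-f\|_{L^1}<2^{-k}$.*

Apply this to the derivative of the piecewise linear interpolant of $\varphi$ on $\mathcal D_k$. We obtain $\|\psi-\varphi\|_\infty<2^{1-k}\mathrm{Lip}(\varphi)$, which proves Theorem 2.1(a).

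### 4.1 Programs

Fix four smooth increasing diffeomorphisms of $\mathbb R$:

- the doubling map $y\mapsto2y$;
- an odd map $h$ with $h(y+1)=h(y)+1$, such that $h(y)=2y$ for $|y|\le\frac17$ and $h(\frac12+y)=\frac12+\frac y2$ for $|y|\le\frac27$;
- a map $p$ such that $p-\mathrm{id}$ is supported in $[-\frac14,\frac14]$ and takes every value in some interval $[-c_0,c_0]$, where $0<c_0\le\frac14$;
- a map $\lambda$ which is the identity outside a compact set and equals $\log$ on $[1,4]$.

An *instruction* is one of these maps, its inverse, or a conjugate of either by $y\mapsto-y$. A *program of size $s$* is a composition of at most $s$ steps, each an instruction or a translation by a real number of modulus at most $2^s$.

Inversion and conjugation by $y\mapsto-y$ preserve the size, and sizes add under composition. A program of size $s$ is $2^{O(s)}$-bi-Lipschitz. For $y\in[0,1]$ and $a\in[1,2]$, we have
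$$\lambda^{-1}(\lambda(y+1)+\log a)=a(y+1).$$
Hence an affine map $ay+a'$ with $2^{-s}\le a\le2^s$ and $|a'|\le2^s$ agrees on $\Omega$ with a program of size $O(s)$.

We also fix a smooth function $\chi$ supported in $[-2,2]$ with $\chi=1$ on $[-1,1]$.

### 4.2 Running many programs at once

**Lemma 4.2.** *Let $s\ge j+2$. Suppose that an increasing homeomorphism $F$ of $\Omega$ maps every $I\in\mathcal D_j$ onto itself and agrees on $I$ with a program of size $s$, which may depend on $I$. Then a network of depth $O(s)$ agrees with $F$ outside a finite union of intervals of total length $2^{1-s}$.*

*Proof.* Put $m=2^j$. On $I=[i/m,(i+1)/m]$, use the coordinate $\xi=mx-i$ if $i$ is even and $\xi=i+1-mx$ if $i$ is odd. By (N2), any layer can be applied in the coordinate $\xi$ on all intervals simultaneously, using one layer. By (N3), applying $h^{\pm1}$ in this way costs $O(1)$ layers.

*Contraction.* In the coordinate $\xi$, the map $F$ is a program $F_I$ of size $O(s)$ fixing $0$ and $1$. Choose an integer $q\ge s$ with $q=O(s)$ such that every $F_I$ maps $[2^{-s},1-2^{-s}]$ into $[2^{-q},1-2^{-q}]$. The iterate $h^q$ maps the latter interval into $[\frac14,\frac34]$. The maps
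$$P_I(y)=(h^q\circ F_I\circ h^{-q})(y+\tfrac12)-\tfrac12$$
are programs of size $O(s)$. Choose $1\le R\le2^{O(s)}$ bounding their translations and all their intermediate values on inputs $|y|\le\frac14$.

Choose $\eta=2^{-t}$ with $t=O(s)$ so that $m\eta R$ is below a small constant, and introduce the coordinate $y=(\xi-\frac12)/\eta$. For $\xi_0\in[2^{-s},1-2^{-s}]$, the point $h^{q+t}(\xi_0)$ has coordinate $y_0=h^q(\xi_0)-\frac12$. The point $h^{q+t}(F_I(\xi_0))$ has coordinate $P_I(y_0)$.

It therefore suffices to realize $y\mapsto P_I(y)$ for $|y|\le\frac14$, on all $I$ at once, with $O(s)$ layers. We then precede this network by $h^{q+t}$ and follow it by $h^{-q-t}$.

*Independent translations.* Given numbers $|t_I|\le3R$, consider the map which on $I$ is
$$\xi\mapsto\xi+\eta t_I\,\chi(8(\xi-\tfrac12)).$$
Its second derivative in the coordinate $x$ is $O(m\eta R)$, so it is a single layer by (N1). For $|y|\le4R$ it acts as $y\mapsto y+t_I$.

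*A common instruction.* Let $\sigma$ be an instruction. Split it by (N3) into $N$ maps $\mathrm{id}+U/N$. Each $U$ is linear, $1$-periodic, or supported in a fixed compact set. The value $U(0)$ and the first three derivatives of $U$ are bounded independently of $N$. In all three cases,
$$U'(y)=\int e^{i\omega y}\,d\mu(\omega)$$
for a complex measure $\mu$ of bounded total variation.

Replace $U$ by $\chi(y/R)U(y)$. The derivative of this function is
$$\chi\Big(\frac yR\Big)U'(y)+\frac yR\,\chi'\Big(\frac yR\Big)\int_0^1U'(ry)\,dr+\frac{U(0)}R\,\chi'\Big(\frac yR\Big).$$
This is a superposition, of bounded total mass, of functions $\zeta(y/R)e^{i\omega y}$ with three fixed test functions $\zeta$. By (N4) with $a=\eta R$, the corresponding field in the coordinate $\xi$ has bounded $\mathcal A$-norm. For a large constant $N$, the $N$ modified factors are thus layers.

Their composition fixes all points with $|y|\ge2R$. It sends $y$ to $\sigma(y)$ whenever both lie in $[-R,R]$, because the intermediate points in (N3) lie between them.

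*Selection.* To apply $\sigma$ only on selected intervals, translate by $3R$ on all other intervals, apply the preceding network, and translate back. There are finitely many instructions. Hence $O(1)$ layers advance every program $P_I$ by one step, and $O(s)$ layers complete them all. ∎

### 4.3 Interpolation by programs

In the next lemma it matters that the terms $s$ and $K^4$ are added rather than multiplied.

**Lemma 4.3.** *Let $K\ge2$ and $s\ge1$ be integers, and let $y_0<\dots<y_K$ be points of $\Omega$ with gaps $\gamma_i=y_i-y_{i-1}\ge2^{-s}$. Some program of size $O(s+K^4)$ maps $y_i$ to $i$ for all $i$.*

*Proof.* A conjugate of $p$ by a translation can move a given point by any amount in $[-c_0,c_0]$, while fixing all points at distance more than $\frac12$ from it. This has the following consequence.

(∗) Let $R\ge1$. If two ordered configurations of $K+1$ points have all gaps at least $1$, and corresponding points are at distance at most $R$, then $O(KR)$ steps carry one to the other.

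Indeed, divide the segment between the configurations into increments of size at most $c_0$, and move one point at a time. All gaps remain at least $\frac34$.

For $0\le t\le s$, let $Z_t$ be the configuration with first point $0$ and gaps $\max(2^t\gamma_i,1)$. A translation and $s$ doublings carry the given points to $Z_s$, and $Z_0=(0,1,\dots,K)$.

Let $t_i$ be the least integer $t\ge0$ with $2^t\gamma_i\ge1$. Let $t>t'$ be consecutive elements of $\{0,s,t_1,\dots,t_K\}$, and put $\tau=t-t'$. It suffices to pass from $Z_t$ to $Z_{t'}$ in $O(\tau+K^3)$ steps.

Multiply $Z_t$ by $2^{2-\tau}$. Call the $i$th gap *long* if $t_i\le t'$, and *short* otherwise. The long gaps now equal those of $4Z_{t'}$ and are at least $4$. The short gaps lie in $[2^{2-\tau},2^{3-\tau})$, whereas in $4Z_{t'}$ they equal $4$. A *cluster* is a maximal run of points joined by short gaps, possibly a single point.

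We first make all gaps at least $c/K$, changing each by $O(1)$ and keeping the first point at $0$. Let $A$ be a large constant. If $2^\tau\le AK$, there is nothing to do.

Otherwise, move the first point of each cluster in turn to a nearest integer, using at most $1/c_0$ conjugates of $p$. This multiplies the gaps of that cluster by factors in $[1/C_1,C_1]$, where $C_1$ depends only on $p$. Take $A=56C_1$. Then clusters have diameter at most $\frac17$ and stay more than $2$ apart, so moving one does not affect the others.

Now apply $h$ exactly $\lfloor\log_2(2^\tau/(AK))\rfloor$ times. The first point of each cluster stays fixed, and its diameter stays at most $8C_1/A=\frac17$. Every application therefore doubles all short gaps. They end up at least $2/(C_1AK)$, as required. So far we have used $O(\tau+K)$ steps.

Next, multiply by a power of two $B=O(K)$, with $B\ge1$, so that all gaps are at least $1$. The points are then within $O(K^2)$ of those of $4BZ_{t'}$. Apply (∗) and divide by $4B$.

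Throughout, the points have modulus $O(K^22^s)$, so the translations respect the size bound. ∎

### 4.4 Proof of Proposition 4.1

Replace $f$ by $(1-2^{-k-2})f+2^{-k-2}$. This changes it by at most $2^{-k-1}$ in $L^1$. The primitive $\Phi(x)=\int_0^xf$ then has slopes in $[2^{-k-2},2^k]$. Put
$$b=\lceil\tfrac14\log_2k\rceil,\qquad K=2^b,\qquad N=\lceil k/b\rceil .$$
Then $K^4\le16k$ and $Nb\le2k$.

For $0\le\nu<N$, define a homeomorphism $\Phi_{\nu+1}$ as follows. On each $I\in\mathcal D_{\nu b}$, it is a program which agrees with $\Phi$ at the $K+1$ equally spaced points of $I$, including the endpoints. By Lemma 4.3, these programs can be taken of size $O(k)$.

Put $\Phi_0=\mathrm{id}$ and $\Phi_{N+1}=\Phi$. The latter is affine, and hence a program of size $O(k)$, on every interval of $\mathcal D_{Nb}$. All the $\Phi_\nu$ are $2^{O(k)}$-Lipschitz.

For $0\le\nu\le N$, the maps $\Phi_\nu$ and $\Phi_{\nu+1}$ agree at the endpoints of the intervals of $\mathcal D_{\nu b}$. Thus $F_\nu=\Phi_\nu^{-1}\circ\Phi_{\nu+1}$ maps each of these intervals onto itself, and agrees there with a program of size $O(k)$. Moreover,
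$$\Phi=F_0\circ F_1\circ\dots\circ F_N .$$

Apply Lemma 4.2 with $s=C_2k$, where $C_2$ is a large integer. We obtain networks $G_\nu$ of depth $O(k)$ which agree with $F_\nu$ outside sets $X_\nu$ of measure $2^{1-s}$. The network $\psi=G_0\circ\dots\circ G_N$ has depth $O(Nk)=O(k^2/\log k)$.

Since $F_{\nu+1}\circ\dots\circ F_N=\Phi_{\nu+1}^{-1}\circ\Phi$, the network $\psi$ agrees with $\Phi$ outside the finite union of intervals
$$X=\Phi^{-1}\Big(\bigcup_{\nu=0}^N\Phi_{\nu+1}(X_\nu)\Big).$$
Both $\psi'$ and $\Phi'$ have integral $1$, so their integrals over $X$ coincide. Hence
$$\|\psi'-\Phi'\|_{L^1}\le2|\Phi(X)|\le(N+1)\,2^{O(k)}\,2^{2-s}<2^{-k-1}$$
for $C_2$ large enough. ∎

## 5 Applications to shape matching

### 5.1 Landmarks

**Corollary 5.1.** *Let $0=x_0<\dots<x_n=1$ and $0=y_0<\dots<y_n=1$ have all gaps at least $r$, where $r\le1/16$. A finite-width network of depth $O(\Lambda(1/r))$ maps every $x_i$ exactly to $y_i$. For all large $n$, there are such configurations with $r=1/(2n)$ which require depth at least $c\Lambda(n)$.*

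*Proof.* The piecewise linear interpolant is $r^{-1}$-Lipschitz. By Theorem 2.1(a), a finite-width network of the stated depth maps each $x_i$ to a point $z_i$ with $|z_i-y_i|<cr^2$. For small $c$, a sum of disjoint bumps gives a field $v$ with $v(z_i)=y_i-z_i$ and $\|v''\|_\infty<\rho$. By (N1), $\|v\|_{\mathcal A}<\rho$.

The functions $f_1,\dots,f_{n-1}$ interpolate arbitrary values at $z_1,\dots,z_{n-1}$, since $f_l(x)/\sin(\pi x)$ is a polynomial of degree $l-1$ in $\cos(\pi x)$. Truncate $v$ and use these functions to restore its values at the $z_i$. The correction tends to zero with the truncation error, so we obtain an admissible last layer of finite width.

For the lower bound, take $x_i=i/n$ and $y_i=\varphi(x_i)$ with $\varphi$ from Theorem 2.1(b). Every increasing interpolant is within distance less than $2/n$ of $\varphi$. ∎

### 5.2 Shape distances

The next bound requires neither existence nor regularity of an optimal reparametrization.

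**Corollary 5.2.** *If $q_1$ and $q_2$ are Lipschitz and $0<\delta\le1/16$, some finite-width network of depth $O(\Lambda(1/\delta))$ satisfies*
$$E(\psi)<\inf_{\varphi\in\mathrm{Diff}^+(\Omega)}E(\varphi)+\delta .$$
*The constant depends only on $\rho$ and on the supremum norms and Lipschitz constants of $q_1,q_2$.*

*Proof.* We have $E=\|q_1\|_{L^2}^2+\|q_2\|_{L^2}^2-2S$, where
$$S(\varphi)=\int_0^1 q_1\cdot(q_2\circ\varphi)\,\sqrt{\varphi'}.$$
Choose $\varphi$ with $E(\varphi)<\inf E+\delta/2$. For $I\in\mathcal D_k$, Cauchy–Schwarz gives $\int_I\sqrt{\varphi'}=(t_I|I||\varphi(I)|)^{1/2}$ for some $t_I\in(0,1]$.

Round $t_I$ up to a multiple $t_I'$ of $2^{-k}$, and spread the mass $|\varphi(I)|$ uniformly over the initial part of $I$ of length $t_I'|I|$. This defines a density $f$ which is constant on the intervals of $\mathcal D_{2k}$. Its primitive $\Phi$ agrees with $\varphi$ at the endpoints of each $I$, and
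$$\sum_I\Big|\int_I\sqrt f-\int_I\sqrt{\varphi'}\Big|\le2^{-k/2}\sum_I(|I||\varphi(I)|)^{1/2}\le2^{-k/2}.$$

Freezing the scalar product at the left endpoint of $I$ changes the contribution of $I$ to $S(\varphi)$ or $S(\Phi)$ by at most $C(|I|+|\varphi(I)|)2^{-k/2}$. Hence $|S(\Phi)-S(\varphi)|\le C2^{-k/2}$.

Proposition 4.1 provides $\psi$ with $\|\psi'-f\|_{L^1}<2^{-2k}$. Then $\|\psi-\Phi\|_\infty<2^{-2k}$ and $\|\sqrt{\psi'}-\sqrt f\|_{L^2}<2^{-k}$, so $|S(\psi)-S(\Phi)|\le C2^{-k}$. A suitable $k=O(\log(1/\delta))$ finishes the proof. ∎

## 6 Discussion

Our results concern what the networks can represent. We have not estimated the widths or the constants in the constructions, and we do not claim that training finds these networks.

Three questions remain open.

1. At $\alpha=1/2$, we have only the logarithmic upper bound.
2. Proposition 3.1 shows that networks of polylogarithmic depth need total weight of order $\Lambda(1/\delta)$, but the bound weakens as the depth grows. It does not determine the minimal time for the corresponding continuous flows.
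3. The lower bound uses the order of the real line, so it does not carry over to the surface networks of [8].

## 7 Conclusion

Replacing the Lipschitz condition on the layers by an $\ell^1$ condition on the weights raises the worst-case depth near the identity from one to the order $\log^2(1/\delta)/\log\log(1/\delta)$. The same order suffices for every Lipschitz reparametrization, and for approximating shape distances between smooth immersed curves.

## Appendix A. The upper bound in Theorem 2.2

Let $m\ge2$ be an integer. We describe maps of $\Omega$ in the coordinate $z=mx\in[0,m]$. By (N2) and (N3), the maps $z\mapsto h^{\pm1}(z)$ are networks of bounded depth. All constants below are independent of $m$.

**Lemma A.1.** *Let $B$ be smooth with compact support in $(-\frac27,\frac27)$. Let $\Gamma$ be $\mathbb Z\cap(0,m)$ or $(\mathbb Z+\frac12)\cap(0,m)$. For sufficiently small $\epsilon>0$ and any numbers $|\theta_c|\le\epsilon$, there is a network of depth $O(\log m)$ of the form*
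$$z\mapsto z+\sum_{c\in\Gamma}\theta_cB(z-c)+O(\epsilon^{3/2}).$$
*The error estimate holds in $C^r$ for each fixed $r$.*

*Proof.* Let $\sigma$ be a smooth increasing diffeomorphism of $\mathbb R$ with $\sigma-\mathrm{id}$ compactly supported in $(-\frac27,\frac27)$. Put
$$[\sigma,t](y)=\sigma^{-1}(\sigma(y+t)-t).$$
For small numbers $t_c$, we first realize the map which is $[\sigma,t_c]$ in the coordinate $z-c$ on each interval $|z-c|\le\frac27$, and the identity elsewhere.

Let $l=\lceil\log_2m\rceil$ and $\eta=2^{-l}$. Define
$$\Sigma(z)=z+\sum_c\eta\,(\sigma-\mathrm{id})\Big(\frac{z-c}\eta\Big),\qquad\Theta(z)=z+\sum_c\eta t_c\,\chi(5(z-c)).$$
Since $m\eta\le1$, both $\Theta$ and $\Theta^{-1}$ are layers by (N1).

By (N3), $\Sigma^{\pm1}$ splits into $N$ factors $z+N^{-1}\sum_c\eta V((z-c)/\eta)$, where $V$ is supported in $[-\frac27,\frac27]$ and bounded in $C^3$. Integrating by parts twice and summing the geometric series $\sum_ce^{in\pi c/m}$, we see that the weights of such a factor satisfy
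$$|w_n|\le\frac{C\eta}{Nm}\Big(1+\frac{n\eta}m\Big)^{-2}\min\Big(m,\ \Big|\sin\frac{n\pi}{2m}\Big|^{-1}\Big).$$
The last factor has sum $O(m\log m)$ over any $2m$ consecutive $n$. Hence $\sum|w_n|=O(N^{-1}\log m)$, and $\Sigma^{\pm1}$ are networks of depth $O(\log m)$.

The network $\Sigma^{-1}\circ\Theta^{-1}\circ\Sigma\circ\Theta$ acts as $[\sigma,t_c]$ in the coordinate $(z-c)/\eta$ on $|z-c|\le2\eta/7$, and as the identity elsewhere. One of the maps $h^{\pm l}$ sends $c+y$ to $c+\eta y$ for all $c\in\Gamma$ and $|y|\le\frac27$. Conjugating by this map gives the required network, of depth $O(\log m)$.

Now fix one such diffeomorphism $\sigma_*\ne\mathrm{id}$. Then
$$[\sigma_*,t]=\mathrm{id}+tB_*+O(t^2),\qquad B_*=1-1/\sigma_*'.$$
Since $\int B_*=-\int(\sigma_*'-1)^2/\sigma_*'\ne0$, we can write $B=\gamma B_*+U'$ with $U$ smooth and compactly supported in $(-\frac27,\frac27)$.

The function $[\mathrm{id}+\kappa U,t](y)-y$ is smooth in $(\kappa,t,y)$ for small $\kappa$, and vanishes if $\kappa=0$ or $t=0$. Its Taylor expansion is therefore
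$$\kappa t\,U'(y)+O\big(|\kappa t|(|\kappa|+|t|)\big).$$
Use the construction once with $\sigma=\sigma_*$ and $t_c=\gamma\theta_c$, and once with $\sigma=\mathrm{id}+\sqrt\epsilon\,U$ and $t_c=\theta_c/\sqrt\epsilon$. The depth bounds are uniform for these choices. Composing the two networks adds an error $O(\epsilon^2)$. ∎

For $u\in C^{1,\alpha}(\Omega)$ vanishing at $0$ and $1$, put $\hat u(z)=mu(z/m)$ and
$$\|u\|_{(m)}=\|\hat u\|_{C^{1,\alpha}}=m\|u\|_\infty+\|u'\|_\infty+m^{-\alpha}[u']_\alpha .$$

**Lemma A.2.** *If $\|u\|_{(m)}\le\epsilon$ and $\epsilon$ is sufficiently small, then $\mathrm{id}+u=(\mathrm{id}+u_+)\circ\psi$, where $\psi$ is a network of depth $O(\log m)$ and*
$$\|u_+\|_{(m)}\le C\big(m^{-\alpha}[u']_\alpha+\epsilon^{3/2}\big).$$

*Proof.* Choose an even $B$ as in Lemma A.1 with $\sum_{c\in\frac12\mathbb Z}B(z-c)=1$, and set
$$S(z)=\sum_{c\in\frac12\mathbb Z\cap[0,m]}\big(\hat u(c)+\hat u'(c)(z-c)\big)B(z-c).$$
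Taylor's formula gives $\|\hat u-S\|_{C^{1,\alpha}}\le Cm^{-\alpha}[u']_\alpha$.

The terms with $c\in\{0,m\}$ have derivatives $\hat u'(c)\zeta(z-c)$, where $\zeta(y)=(yB(y))'$ is even. By this symmetry and (N4), they have $\mathcal A$-norm $O(\epsilon)$, so they define one layer. The other terms form four sums of the type in Lemma A.1, with profiles $B(y)$ and $yB(y)$.

Let $\psi$ be the composition of these five networks. In the coordinate $z$ it equals $\mathrm{id}+S+r$, with $\|r\|_{C^2}=O(\epsilon^{3/2})$. In particular, it is $O(\epsilon)$-close to the identity in $C^2$. The estimate follows from $\hat u_+=(\hat u-S-r)\circ\psi^{-1}$. ∎

*Proof of the upper bound.* Let $\epsilon_0>0$ be sufficiently small. By (N3), $\varphi$ is a composition of finitely many $2$-Lipschitz maps $\mathrm{id}+u_0$ with $\|u_0\|_{(2)}\le\epsilon_0$. It suffices to treat one of them.

Start with $m_0=2$. Given $\|u_i\|_{(m_i)}\le\epsilon_i$, put $m_{i+1}=\lceil\epsilon_i^{-1/6}\rceil m_i$. Then
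$$\|u_i\|_{(m_{i+1})}\le2\epsilon_i^{5/6},\qquad m_{i+1}^{-\alpha}[u_i']_\alpha\le\epsilon_i^{1+\alpha/6}.$$
Lemma A.2 splits off a network of depth $O(\log m_{i+1})$ and leaves a remainder $u_{i+1}$ with
$$\|u_{i+1}\|_{(m_{i+1})}\le C\big(\epsilon_i^{1+\alpha/6}+\epsilon_i^{5/4}\big)\le\epsilon_i^{1+\alpha/7}=:\epsilon_{i+1}.$$

The numbers $\log(1/\epsilon_i)$ grow geometrically, so $\log m_{i+1}=O(\log(1/\epsilon_i))$. The first $i$ networks therefore have total depth $O(\log(1/\epsilon_i))$. Their composition differs from $\mathrm{id}+u_0$ by at most $\|u_i\|_\infty\le\epsilon_i$. For $\delta\le\epsilon_0$, the first index with $\epsilon_i<\delta$ satisfies $\epsilon_i\ge\delta^2$, which gives depth $O(\log(1/\delta))$. ∎
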